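# THE CENSUS OF A MORSE PROGRAM: UNDECIDABILITY ON A FIXED SIMPLEX OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara [6] treats an inequality constrained program as a finite family of equality constrained ones, and admits every feasible critical point of that family, whatever the signs of its multipliers. In a strong Morse program each such point has an active set and an index. Call the table of their numbers, by active set and index, the *census*. We ask which tables occur for the program

$$(Q)\qquad \text{minimize }\{f(x)\ \text{ subject to }\ x\ge 0,\ \ x_1+\dots+x_n=1\}.$$

We prove that there is an $n_0$ such that, for each fixed $n\ge n_0$, the sets

$$\{N\ge1 \mid c_0+Nc_1\text{ is the census of a strong Morse program }(Q)\},$$

with $c_0,c_1$ integer vectors, are exactly the recursively enumerable sets of positive integers (Theorem D). For instance, there is a progression of tables whose $N$-th term occurs precisely when $N$ is prime. For these $n$, no algorithm decides whether a table occurs, so no finite or decidable system of Morse relations is complete. The degree of a polynomial objective needed to produce a census has no computable bound (Corollary 8). Our $n_0$ is very large, and we claim nothing for small $n$.

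Without inequality constraints the situation is different. John [8] showed that Morse's relations are complete. By Smale [18], the possible counts on a simply connected closed manifold of dimension at least six are determined by its homology. With a boundary or corners, necessary relations were given by Morse and van Schaack [15], Braess [3], Jongen, Jonker and Twilt [9], and Laudenbach [12].

The work closest to ours is that of Barannikov [1] and Seigneur [16]. They find obstructions, over a field and over the integers respectively, to extending a given germ along a sphere to a function without critical points on the ball. We prescribe only numbers of critical points. Undecidability is familiar when the manifold is part of the input [19], and is known for systems of equations in the flag numbers of polytopes of fixed dimension [5]. Here the space is one fixed simplex and the input is a single table.

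The proof constructs programs with prescribed Kuhn–Tucker points (Theorem A), encodes arrangements of lattices in counts that record the signs of the multipliers (Theorem B), and recovers those signs from unsigned counts (Theorem C).

## TABLE OF CONTENTS

I. Basic Definitions and Notation
II. Construction of Morse Programs
III. Signed Censuses and Arrangements
IV. Recovery of the Signs
V. Recursively Enumerable Sets
VI. Appendix

## I. Basic Definitions and Notation

Let $I$ be a set of $n$ elements. For nonempty $\sigma\subseteq I$ put
$$\Delta_\sigma=\{x\in\mathbb R^I\mid x\ge0,\ \textstyle\sum x_j=1,\ x_j=0\text{ for }j\notin\sigma\}.$$
The *support* of $x\in\Delta_I$ is $\{j\mid x_j>0\}$. The points with a given support form an *open face*.

Let $f\in C^2$. A point $x$ with support $\sigma$ is a *critical point* if it is critical for the restriction of $f$ to its open face. Nondegeneracy and index refer to that restriction. For $j\notin\sigma$, the multiplier of $x_j\ge0$ is $\lambda_j=\partial_jf(x)-\partial_lf(x)$, with any $l\in\sigma$.

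**Definition.** The function $f$, or the program $(Q)$, is *strong Morse* if every critical point is nondegenerate and has all $\lambda_j\ne0$. Its *census* is the vector whose entry $c(\sigma,i)$ is the number of critical points with support $\sigma$ and index $i$. The set of all censuses is $\mathcal C_n$.

**Definition.** A critical point has *type* $(\sigma,\pi,i)$ if its support is $\sigma$, its index is $i$, and $\pi=\sigma\cup\{j\mid\lambda_j>0\}$. It is *free* if $\pi=\sigma$. The *signed census* records the number of critical points of each type.

A point of type $(\sigma,\pi,i)$ is a Kuhn–Tucker point for minimization on $\Delta_\tau$ iff $\sigma\subseteq\tau\subseteq\pi$. We then call it *stationary on* $\Delta_\tau$. A free point is stationary only on its own face. By Appendix (2),

$$\sum_{x\text{ stationary on }\Delta_\tau}(-1)^{\operatorname{index}x}=1. \tag{E}$$

The signed census is stable under small $C^2$ perturbations (Appendix (1)). Thus $\mathcal C_n$ is the same for $C^2$ functions, $C^\infty$ functions and rational polynomials. The definition in [6] also requires nondegeneracy at infeasible critical points and a nonzero multiplier for the equation. A small generic linear term provides both, so this makes no difference either.

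From now on functions are $C^\infty$. "Simply connected" includes nonempty and connected. Homology has integer coefficients unless stated otherwise. The standard results we use are collected in the Appendix.

## II. Construction of Morse Programs

### 1. Local Changes

Put $\Theta_\sigma(T)=(1+T)(1+T+\dots+T^{|\sigma|-2})$, with $\Theta_\sigma=0$ if $|\sigma|=1$.

**Lemma 1.** *Let $f$ be strong Morse, let $g(T)=\sum_i c(\sigma,i)T^i$, and let $\Lambda\ge g(1)$ be an integer. By changing $f$ near noncritical points of the open face $\sigma$, and creating only free critical points with support $\sigma$, we can replace $g$ by $g(-1)+\Lambda\Theta_\sigma$.*

*Proof.* The coefficients of $(g(T)-g(-1))/(1+T)$ are at most $g(1)$ in absolute value. It therefore suffices to add one pair of indices $i,i+1$, for any $0\le i\le|\sigma|-2$.

Near a noncritical point take coordinates $(y,z)$ with $y_j=x_j$ for $j\notin\sigma$ and $f=\text{const}+z_1-\sum y_j$. Choose a compactly supported $\psi(z)$ such that the critical points of $z_1+\psi$ are exactly such a pair. Add $\varepsilon\psi(z/\varepsilon)$ times a cutoff in $y$. For small $\varepsilon$ all derivatives $\partial/\partial y_j$ remain negative, so the pair is free and no other critical point appears. Q.E.D.

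**Lemma 2.** *Let $x$ be a critical point, with support $\sigma$, of a strong Morse function $f$, and let $J\subseteq I-\sigma$. There is a strong Morse function, equal to $f$ on $\Delta_{I-J}$ and outside a given neighborhood of $x$, for which the signs of $\lambda_j(x)$, $j\in J$, are reversed. The number of new critical points is bounded in terms of $n$, and their supports contain $\sigma$ and meet $J$.*

*Proof.* In coordinates preserving the faces, $f-f(x)=\sum\pm y_j+\sum\pm z_l^2$ with $y\ge0$ (Appendix (1)). To this model add $\sum_{j\in J}y_j\psi_j$, with $\psi_j$ compactly supported and $\psi_j(0)=\mp2$. The critical points other than the origin form a compact set disjoint from $\{y_J=0\}$. A generic perturbation near that set makes the function strong Morse.

Fix one such modification for each of the finitely many models and sets $J$. The model is homogeneous under $(y,z)\mapsto(\varepsilon^2y,\varepsilon z)$, so the modification can be scaled into any neighborhood of $x$. Q.E.D.

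### 2. Shells

Let $I=D\sqcup Y$ with $|D|=12$. For $\sigma\subseteq Y$ write $F_\sigma=\Delta_{D\cup\sigma}$, and write $A_\sigma=A\cap F_\sigma$ for any set $A$. We work in $\Omega=\{x\in\Delta_I\mid x_l>0\text{ for }l\in D\}$. Through Section III, we omit $D$ from the supports and types of points of $\Omega$.

**Definition.** A *region* is a compact set $W=\{\rho\le0\}\subset\Omega$, where $\rho$ has no critical point on $\partial W=\{\rho=0\}$. It is *simple* if all $W_\sigma$ and all $\partial W_\sigma=\partial W\cap F_\sigma$ are simply connected. Regions $W\subset\operatorname{int}W'$ bound a *shell* $V=W'-\operatorname{int}W$. A *filling* is a function $f:V\to[0,1]$ with $f^{-1}(0)=\partial W$, $f^{-1}(1)=\partial W'$, and no critical point on these two sets.

If both regions are simple, every $V_\sigma$ is simply connected by van Kampen's theorem. Near a level without critical points there is a vector field tangent to all faces and transverse to the level. In the resulting collar, fillings of adjacent shells can be joined without creating critical points.

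Put $G_\sigma=H_*(W'_\sigma,W_\sigma)$. Call a filling *minimal at* $\sigma$ if, for each $i$, the number of its critical points with support $\sigma$ and index $i$ is the least possible rank in degree $i$ of a free complex with homology $G_\sigma$.

**Lemma 3.** *Let $V$ be a shell between simple regions.*

*(a) There is a strong Morse filling, minimal at every $\sigma$, all of whose critical points are free. Those with support $\sigma$ have lower values than those whose support is a proper subset of $\sigma$.*

*(b) Any strong Morse filling of $V_\pi$ in $F_\pi$ extends to a strong Morse filling of $V$ that is minimal at every $\sigma\not\subseteq\pi$. The new critical points are free, and the old ones have $\lambda_j<0$ for $j\notin\pi$.*

*Proof.* Start with any filling, extending the given one in case (b). In that case subtract large multiples of $x_j$, $j\notin\pi$, times narrow bump functions, to make the required multipliers negative.

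We treat the remaining faces in order of increasing dimension. Suppose the proper subfaces of $F_\sigma$ have been treated, and put $S=\bigcup_{\tau\subsetneq\sigma}V_\tau$.

No point of $S$ is stationary on $F_\sigma$. So at each point of $S$ there is a descent direction pointing strictly into $F_\sigma$. Perturb $f$ in the open face to be Morse there, with distinct critical values. A partition of unity gives a descending pseudo-gradient $\xi$ on $V_\sigma$ pointing strictly inward along $S$.

Choose $\varepsilon\in(0,1)$ below all critical values on $S$. The descending manifolds of $\xi$ stay in the open face. By Appendix (3) we can lower the critical values in that face into $(0,\varepsilon)$, lowest first, keeping $\xi$.

The flow now retracts $V_\sigma$ onto $V^\varepsilon=V_\sigma\cap\{f\le\varepsilon\}$. It also carries the entrance set
$$\partial W'_\sigma\cup(S\cap\{f\ge\varepsilon\})$$
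homeomorphically onto $V_\sigma\cap\{f=\varepsilon\}$. Since $S$ has no critical point at or below level $\varepsilon$, the pair $(V^\varepsilon,f)$ is a product near $S$, and the entrance set is homotopy equivalent to $\partial W'_\sigma\cup S$. The latter is simply connected, because it is covered by $\partial W'_\sigma$ and the sets $V_\tau$, and these sets and all their intersections are simply connected.

Thus $V^\varepsilon$ is a simply connected cobordism of dimension at least 11, with simply connected ends and relative homology $G_\sigma$. Remove a product collar of its side to round the corners. Appendix (4) then makes $f$ minimal at $\sigma$, with all these critical values below $\varepsilon$.

The total change has compact support in the open face and in the interior of the shell. Extend it by a narrow cutoff in the variables $x_j$, $j\in Y-\sigma$. This affects neither the treated faces nor neighborhoods of their critical points. Finally make the multipliers of the new points negative, as at the start. Q.E.D.

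**Lemma 4.** *Let $V$ be a shell between simple regions, $\tau\subseteq\pi\subseteq Y$, and $i\in\{2,3\}$. Suppose $G_\tau$ is $\mathbb Z$ concentrated in degree $i$, and every $G_\sigma$ is the homology of a free complex of total rank at most $q$. Then there is a strong Morse filling with one critical point of type $(\tau,\pi,i)$, whose other critical points are free, at most $q+1$ for each support. None of these others has support $\sigma$ if either*

*(a) $\tau\subseteq\sigma\subseteq\pi$ and $G_\tau\to G_\sigma$ is an isomorphism, or*

*(b) $\tau\subseteq\sigma\subseteq\pi$ fails and $G_\sigma=0$.*

*Proof.* Apply Lemma 3(a) in $F_\tau$. The lowest critical point $x^0$ is the only one with support $\tau$, and it has index $i$. Choose $a$ slightly above its value. Extend to any filling $f$ of $V_\pi$, and put
$$f_L=fe^{Ls},\qquad s=\sum_{j\in\pi-\tau}x_j .$$
For large $L$, the multipliers of $f_L$ at $x^0$ with $j\in\pi-\tau$ are positive.

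We claim that for large $L$ there is no other critical point with $f_L\le a$. Otherwise there is a sequence of them, as $L\to\infty$, with a fixed support $\sigma\not\subseteq\tau$. On the tangent space of $F_\sigma$ they satisfy $df=-Lf\,ds$, where $ds$ is constant and nonzero. So $Lf$ is bounded, and a subsequence converges to a point of $\partial W$.

There $df\neq0$ along $F_\sigma$, so $Lf\ge\delta>0$ eventually. Then $e^{Ls}\le aL/\delta$, whence $s\to0$. The limit lies in $F_{\sigma\cap\tau}$, along which $ds$, and therefore $df$, vanishes. This is a critical point on $\partial W$, a contradiction.

Let $W''=W_\pi\cup\{f_L\le a\}$, a region in $F_\pi$. By Appendix (2), $W''_\sigma$ is homotopy equivalent to $W_\sigma$ with the descending disc of $x^0$ attached if $\tau\subseteq\sigma$, and to $W_\sigma$ otherwise. In the same way, the part of $F_\sigma$ between $W$ and $W''$ is simply connected. Deleting the disc, of dimension at most 3, preserves this. What remains retracts onto $\partial W''_\sigma$ along an ascending field tangent to the faces. Hence $W''$ is simple.

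Fill the shell between $W''$ and $W'_\pi$ by Lemma 3(a), join the result to $f_L$, and extend by Lemma 3(b). For $\sigma\not\subseteq\pi$ the assertions follow from minimality.

For $\sigma\subseteq\pi$, the group $H_*(W'_\sigma,W''_\sigma)$ is the homology of a free complex of rank at most $q+1$. It vanishes in case (b). It vanishes in case (a) too: the disc generates $G_\tau$, since $x^0$ was the only point of the first filling stationary on $F_\tau$, and so it generates $G_\sigma$. Q.E.D.

### 3. Histories

Let $P$ be a partially ordered set of $m$ elements with no chain of four elements. A *patch* is an order convex subset $C\subseteq P$ with a least element $h$. A *diagram* $M$ assigns a finitely generated free abelian group $M(p)$ to each $p\in P$, and compatible homomorphisms $M(p)\to M(p')$ to $p\le p'$. The diagram $\mathbb Z_C$ is $\mathbb Z$ on $C$, with identity maps, and zero elsewhere.

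**Definition.** A *history* is a sequence of morphisms of diagrams $0=M^0\to M^1\to\dots\to M^l=0$, each of one of two kinds.

- A *birth* with patch $C$ is injective with cokernel $\mathbb Z_C$.
- A *death* with patch $C$ is surjective with kernel $\mathbb Z_C$, and its source vanishes at every $p>h$ outside $C$.

Its *count* $\nu$ records the numbers $\nu(C,2)$ of births and $\nu(C,3)$ of deaths. Put $|\nu|=l$.

The terminology, and the use below of the homology of all sublevel sets at once, come from persistence theory (cf. [1]).

**Lemma 5.** *For every history there are finite complexes $X^0\subset\dots\subset X^l$, with $X^0$ a point, as follows. Each step adds at most $m^2$ cells, of dimensions 2 to 5. Each cell has a label $p\in P$ and is attached to the base point and to cells with labels $\le p$. The union $X^k_p$ of the base point and the cells of $X^k$ with labels $\le p$ has reduced homology $M^k(p)$, concentrated in degree 2, naturally in $k$ and $p$.*

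*Proof.* There are no 1-cells, so $\pi_2=H_2$ and $\pi_3\to H_3$ is onto. Consider one step $M\to M'$, with patch $C$. The set $U=\{p>h\}-C$ is closed upward and has no chain of three elements. For nonminimal $p\in U$, let $j(p)$ be the number of elements of $U$ strictly below $p$.

*Birth.* Lift the generator of the cokernel to $v\in M'(h)$, and add a 2-sphere with label $h$ to represent it. This gives the right homology outside $U$.

For minimal $p\in U$, attach a 3-cell with label $p$ that identifies the new sphere with the image of $v$ in $M'(p)=M(p)$. At a nonminimal $p\in U$, the $j(p)$ identifications agree in homology because $M'$ is a diagram. Hence $H_2=M(p)$ and $H_3=\mathbb Z^{j(p)-1}$ there. Kill a basis of $H_3$ by 4-cells with label $p$.

*Death.* Attach a 3-cell with label $h$ along the generator of the kernel. Again this is right outside $U$.

For $p\in U$ the complex was contractible and has become a homotopy 3-sphere. For minimal $p$, kill that sphere by a 4-cell with label $p$. At a nonminimal $p$ we then have, up to homotopy, a wedge of $j(p)-1$ four-spheres. Kill them by 5-cells with label $p$. Q.E.D.

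Now take $Y=P\times\{1,2\}$. The doubling will be used in Section IV. For $A\subseteq P$ put
$$\hat A=\{q\mid q\le p\text{ for some }p\in A\}\times\{1,2\},$$
and write $\hat p$ when $A=\{p\}$, and $F_p=F_{\hat p}$. A critical point of type $(\hat h,\hat C,i)$ is stationary on $F_p$ iff $p\in C$. We call it a *birth* if $i=2$ and a *death* if $i=3$, and say that it *belongs* to the elements of $C$.

Our reference function is
$$f_0(x)=\|x\|^2+3\sum_{j\in Y}x_j.$$
Its critical points all have index 0. They are the barycenters of the faces of $\Delta_Y$, which are free, and the barycenters of the faces of $\Delta_D$, which have $\lambda_j>0$ exactly for $j\in Y$. Only its minimum $o$, the barycenter of $\Delta_D$, is stationary on any $F_\sigma$.

For any nonnegative integer vector $\nu=(\nu(C,i))$, with sum $|\nu|$, let $\Psi(\nu)$ be the following list of types.

1. The types of the critical points of $f_0$.
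2. The type $(\hat h,\hat C,i)$, taken $\nu(C,i)$ times.
3. For each nonempty $\sigma\subseteq Y$ not of the form $\hat p$, free points with support $\sigma$, counted by index by the polynomial $\chi_\sigma+3m^2|\nu|\Theta_{D\cup\sigma}$. Here $\chi_\sigma$ is the number of deaths minus the number of births stationary on $F_\sigma$.

The map $\Psi$ is affine with integer coefficients.

**Theorem A.** *If $\nu$ is the count of a history, then $\Psi(\nu)$ is the signed census of a strong Morse program.*

*Proof.* Carry out Lemma 5 with simplicial mapping cones ([7], Section 2.C), so that $X=X^l$ is a polyhedron of dimension at most 5. For $\sigma\subseteq Y$, let $X_\sigma$ consist of the base point and the cells whose label $p$ satisfies $\hat p\subseteq\sigma$.

Choose piecewise linear functions $x_j\ge0$ on $X$, $j\in Y$, with zero sets $X_{Y-\{j\}}$. Choose also a piecewise linear embedding of $X$ in $\mathbb R^{11}$. After scaling, these embed $X$ in the interior of a small sublevel set $W^{l+1}$ of $f_0$, with base point $o$ and with $X\cap F_\sigma=X_\sigma$.

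By Appendix (5), choose successively smaller regions $W^l,\dots,W^1$ around $X^l,\dots,X^1$. Let $W^0\subset\operatorname{int}W^1$ be a still smaller sublevel set of $f_0$. Each $X^k_\sigma$ is simply connected and has codimension at least 6 in $F_\sigma$. So all these regions are simple by general position. For $1\le k\le l$ we have, naturally in $\sigma$,
$$H_*(W^k_\sigma,W^{k-1}_\sigma)=H_*(X^k_\sigma,X^{k-1}_\sigma).$$
On the faces $F_p$ these groups form the diagram $\mathbb Z_C$, in degree 2 for a birth and degree 3 for a death. For $\sigma=\emptyset$ they vanish.

Fill the first $l$ shells by Lemma 4, with $(\tau,\pi)=(\hat h,\hat C)$ and $q=m^2$. Fill the last by Lemma 3(a). Its relative homology is the shifted reduced homology of $X_\sigma$, which vanishes for $\sigma=\hat p$ and for $\sigma=\emptyset$. Use $f_0$, plus constants, in $W^0$ and outside $W^{l+1}$.

The resulting function has the points in items 1 and 2. Its other critical points are free, and their supports are among those in item 3. For each support there are at most $l(m^2+1)+lm^2\le3m^2l$ of them. By (E), their alternating sum is $\chi_\sigma$. Lemma 1 finishes the proof. Q.E.D.

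## III. Signed Censuses and Arrangements

**Definition.** A *pattern* is a finite set $E$ with two finite families $\mathcal B\ne\emptyset$ and $\mathcal R$ of subsets. A *dimension vector* $\mathbf r$ consists of positive integers $r$, $r_s$ $(s\in E)$ and $\rho_R$ $(R\in\mathcal R)$, with $\sum_{s\in B}r_s=r$ for all $B\in\mathcal B$. It is *solvable* if there are homomorphisms $A_s:\mathbb Z^{r_s}\to\mathbb Z^r$ such that

- $(A_s)_{s\in B}$ is an isomorphism onto $\mathbb Z^r$ for every $B\in\mathcal B$;
- $(A_s)_{s\in R}$ has rank at most $\rho_R$ for every $R\in\mathcal R$.

We shall read such homomorphisms from the homology of one sublevel set. The difficulty is that a census does not record the order of the critical values. The auxiliary elements below force the order we need.

Take six new symbols $\mu,\alpha,\beta,\gamma,\xi,\eta$ and put
$$r_\mu=r,\qquad r_\alpha=r_\beta=r_\gamma=1,\qquad r_\xi=1+\sum_{s\in E}r_s,\qquad r_\eta=1+r.$$
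Let $E^+$ be $E$ together with these symbols. Define four pairs of disjoint sets.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $S_j$ | $\{\xi\}$ | $E\cup\{\beta\}$ | $\{\eta\}$ | $\{\mu,\gamma\}$ |
| $S'_j$ | $E\cup\{\alpha\}$ | $\{\xi\}$ | $\{\mu,\beta\}$ | $\{\eta\}$ |

The sum of $r_s$ over $S_j$ equals the sum over $S'_j$. Call it $k_j$.

Let $P$ consist of $E^+$, the members of $\mathcal B$ and of $\mathcal R$, an element $\top$, and elements $\ell_j,\ell_j'$ for $1\le j\le4$. Its order is generated by

- $s<B$ for $s\in B$, and $\mu<B<\top$;
- $s<R$ for $s\in R$, $R<\top$, and $s<\top$ for all $s\in E$;
- $s<\ell_j$ for $s\in S_j$, $s<\ell'_j$ for $s\in S'_j$, and $\ell_j<\ell'_j$.

There is no chain of four elements. For $s\in E^+$ define the patch
$$C_s=\{s\}\cup\{B\mid s\in B\}\cup\{\ell_j\mid s\in S_j\}\cup\{\ell_j'\mid s\in S_j'\}.$$
Let $\nu(\mathbf r)$ be the following count. It is affine in $\mathbf r$.

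| Patch of birth | Number | Patch of death | Number |
|---|---|---|---|
| $\{\top\}$ | $r$ | $\{\ell_j,\ell_j'\}$ | $k_j$ |
| $\{R\}$ | $\rho_R$ | $\{\mu,\top\}\cup\mathcal B$ | $r$ |
| $C_s$, $s\in E^+$ | $r_s$ | $\{R\}$ | $\rho_R$ |
| | | $\{s\}$, $s\in E^+-\{\mu\}$ | $r_s$ |

**Lemma 6.** *Let $f$ have signed census $\Psi(\nu)$ and distinct critical values. For a noncritical level $a$, put $H_p(a)=H_2(F_p\cap\{f\le a\})$, with coefficients in $\mathbb Z$ or in a field.*

*(a) $H_p(a)$ has a presentation with one generator for each birth and one relation for each death belonging to $p$ below $a$. Over a field its dimension is the difference of these two numbers.*

*(b) If $p_1,\dots,p_k<p$ and every birth belonging to $p$ belongs to some $p_i$, then $\bigoplus_i H_{p_i}(a)\to H_p(a)$ is onto.*

*(c) If $p<p'$ and every death belonging to $p$ belongs to $p'$, then $H_p(a)\to H_{p'}(a)$ is injective.*

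*Proof.* The points stationary on $F_p$ are one point of index 0 and the births and deaths belonging to $p$. So the sublevel sets have $H_1=0$. They also have $H_3=0$, since $F_p$ is contractible and no 4-cell is ever attached. This gives (a).

Write $a_-$ and $a_+$ for levels just below and above a critical value, and $\mathbb K$ for the coefficients. At a birth, respectively a death, belonging to $p$ we have exact sequences
$$0\to H_p(a_-)\to H_p(a_+)\to\mathbb K\to0,$$
$$0\to\mathbb K\to H_p(a_-)\to H_p(a_+)\to0.$$
At other levels $H_p$ does not change. If the point belongs to two comparable elements, the induced map on $\mathbb K$ is an isomorphism (Appendix (2)).

For (b), induct upward on $a$. At a birth of $p$ the new generator comes from some $p_i$. At every other level $H_p(a_-)\to H_p(a_+)$ is onto.

For (c), induct downward from large $a$, where both groups vanish. At a death of $p$, compare the second sequences for $p$ and $p'$. At every other level $H_p(a_-)\to H_p(a_+)$ is injective. Q.E.D.

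**Theorem B.** *The list $\Psi(\nu(\mathbf r))$ is the signed census of a strong Morse program iff $\mathbf r$ is solvable.*

*Proof.* (If) We construct a history. Put $M(s)=\mathbb Z^{r_s}$ for $s\in E^+$, and $M(B)=M(\top)=\mathbb Z^r$. The maps from $M(s)$, $s\in E$, to the latter groups are $A_s$. The maps $M(\mu)\to M(B)\to M(\top)$ are identities. The image of $(A_s)_{s\in R}$ is free of rank at most $\rho_R$, so this map factors through $M(R)=\mathbb Z^{\rho_R}$.

List the standard basis vectors of the groups $M(s)$, $s\in E^+$, in the alternating order
$$\alpha,\ \xi,\ E,\ \xi,\ E,\ \dots,\ E,\ \xi,\ \beta,\ \eta,\ \mu,\ \eta,\ \dots,\ \mu,\ \eta,\ \gamma. \tag{L}$$
Here $E$ stands for a basis vector of some $M(s)$ with $s\in E$. Put
$$M(\ell_j)=\bigoplus_{s\in S_j}M(s),\qquad M(\ell'_j)=\bigoplus_{s\in S'_j}M(s),$$
with the inclusions of the summands. Let $M(\ell_j)\to M(\ell_j')$ send each basis vector to its predecessor in (L). This map is an isomorphism, and $M$ is a diagram.

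Take in turn a basis of $M(\top)$, bases of the $M(R)$, and the vectors (L). Consider the subdiagrams generated by the initial segments. The first two groups of vectors give the births with patches $\{\top\}$ and $\{R\}$.

A vector of $M(s)$ adds one basis vector at each element of $C_s$. Its images elsewhere are already present. At $R$ and $\top$ this is clear. At $\ell'_j$ with $s\in S_j$, its predecessor came earlier. At $B$ with $s=\mu$, all the vectors marked $E$ came earlier. So we obtain exactly the prescribed births, ending with $M$.

Now divide successively by the subdiagrams generated by the basis vectors of the $M(\ell_j)$, then of $M(\mu)$, then of the $M(R)$, and then of the remaining $M(s)$. These steps are the prescribed deaths. In this order the groups above each patch have already been killed, as the definition requires. Theorem A applies.

(Only if) Perturb $f$ to have distinct critical values. For $S\subseteq E^+$, let $\min S$ and $\max S$ be the least and greatest values of $f$ at births with patches $C_s$, $s\in S$.

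The same deaths belong to $\ell_j$ and to $\ell_j'$. By Lemma 6(a) and (c), below any level $\ell_j$ has at most as many births as $\ell_j'$. The totals are equal and the two sets of births are disjoint. Hence
$$\min S_j>\min S'_j,\qquad \max S_j>\max S'_j.$$
In particular,
$$\max(E\cup\{\beta\})>\max\{\xi\}>\max E,\qquad \min\{\mu,\beta\}<\min\{\eta\}<\min\{\mu\}.$$
So the single birth with patch $C_\beta$ lies above all births from $E$ and below all births from $\mu$. Fix a level $a$ just above it.

No birth of $\mu$ lies below $a$. By Lemma 6(a), no death of $\mu$ does either. The deaths of $\mu$ are exactly those of $\top$ and of each $B$. Thus $H_B(a)$ is free of rank $r$, and $H_\top(a)$ is free of rank at most $r$. By Lemma 6(c), the map $H_B(a)\to H_\top(a)$ is injective modulo every prime. It is therefore an isomorphism.

For $s\in E$ choose a surjection $\mathbb Z^{r_s}\to H_s(a)$, and let $A_s$ be its composite with the map to $H_\top(a)\cong\mathbb Z^r$. By Lemma 6(b), $(A_s)_{s\in B}$ is onto, hence an isomorphism. The map $(A_s)_{s\in R}$ factors through $H_R(a)$, which needs at most $\rho_R$ generators. So $\mathbf r$ is solvable. Q.E.D.

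## IV. Recovery of the Signs

We return to full supports, and abbreviate $\sigma\cup\{j\}$ and $\sigma-\{j\}$ to $\sigma+j$ and $\sigma-j$.

**Definition.** A set $\mathcal T$ of types on $I$ is *tidy* if

(T1) types with the same support and the same parity of index have the same $\pi$;

(T2) for each $\tau\subseteq I$ there is at most one $j\in\tau$ for which $\mathcal T$ contains a type $(\tau-j,\pi,i)$ with $j\in\pi$.

For a fixed pattern, the types in the lists $\Psi(\nu(\mathbf r))$ form a tidy set. Indeed, each element of $P$ is the least element of at most one patch of births and one patch of deaths, which gives (T1). For every nonfree type $(\sigma,\pi,i)$, the set $\sigma\cap Y$ is a union of pairs $\{p\}\times\{1,2\}$, and $\pi-\sigma\subseteq Y$. So the $j$ in (T2) must be the unique unpaired element of $\tau\cap Y$.

**Theorem C.** *Let $\mathcal T$ be a tidy set of types on $I$, and let $n\ge|I|+2^{2^{|I|}}$. There is an affine map $\Xi$ with integer coefficients such that a nonzero, nonnegative integer vector $c$ indexed by $\mathcal T$ is a signed census on $\Delta_I$ iff $\Xi(c)\in\mathcal C_n$.*

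*Proof.* Add a set $K$ of $n-|I|$ variables. Assign to each $k\in K$ a function $\kappa_k:2^I\to\{\pm1\}$, so that every such function occurs.

For a point with support $\sigma\subseteq I\cup K$ and index $i$, define the *intended sign* of $\lambda_j$, $j\notin\sigma$, as follows.

- If $\sigma+j\subseteq I$, it is the sign given by $\mathcal T$ and (T1). If $\mathcal T$ has no type of that support and parity, it is negative.
- If $\sigma+j=\tau+k$ with $\tau\subseteq I$ and $k\in K$, it is $\kappa_k(\tau)(-1)^i$.
- Otherwise it is negative.

For $\sigma\subseteq I$, the entries of $\Xi(c)$ are obtained from $c$ by forgetting signs. For $\sigma\not\subseteq I$, in order of increasing size, they are the coefficients of
$$\chi_\sigma+\Lambda_\sigma|c|\,\Theta_\sigma(T).$$
Here $|c|$ is the sum of the entries of $c$, and $\chi_\sigma$ is the integer that makes (E) hold on $\Delta_\sigma$ with the intended signs. The integer constants $\Lambda_\sigma$ are chosen below. By induction, $\Xi$ is affine.

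(Only if) Let $f$ have signed census $c$. Extend it, and add $L\sum_{k\in K}a_kx_k$ with distinct positive $a_k$. For large $L$ the result is strong Morse, and its only new critical points are the vertices in $K$.

Treat the faces $\sigma$ in order of increasing size. If $\sigma\not\subseteq I$, first apply Lemma 1 with $\Lambda=\Lambda_\sigma|c|$. Then, for every $\sigma$, use Lemma 2 to correct the wrong signs at the points with support $\sigma$. These operations leave $f$ unchanged on $\Delta_I$ and do not disturb the faces already treated.

When we reach a face $\sigma\not\subseteq I$, its proper faces carry the intended points and signs. So (E) gives $g(-1)=\chi_\sigma$ in Lemma 1. Moreover, the number of critical points then present is at most $|c|$ times a constant depending only on $n$ and the earlier constants. Take $\Lambda_\sigma$ to be that constant. The final census is $\Xi(c)$.

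(If) Let $f$ have census $\Xi(c)$. We show by induction on the size of a nonempty $\tau\subseteq I$ that $\lambda_j$ has its intended sign whenever $\sigma+j$ equals $\tau$ or some $\tau+k$. It then follows that the restriction of $f$ to $\Delta_I$ has signed census $c$.

Let $w_k\ge0$ be the number of wrong signs with $\sigma+j=\tau+k$. For $j\in\tau$ and $\epsilon=\pm1$, consider the points with support $\tau-j$, with $(-1)^i=\epsilon$, and with $\lambda_j>0$. Let $e_j^\epsilon$ be their actual number minus their intended number. It is zero if $\tau-j$ is empty.

Subtract the intended relation (E) on $\Delta_{\tau+k}$ from the actual one. By the induction hypothesis only two kinds of points can contribute. Those on open facets of $\Delta_{\tau+k}$ contribute $-\kappa_k(\tau)w_k$. The others have support $\tau-j$, and for them we already know that $\lambda_k>0$ iff $(-1)^i=\kappa_k(\tau-j)$. Therefore
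$$\sum_{j\in\tau}\kappa_k(\tau-j)\,e_j^{\kappa_k(\tau-j)}=\kappa_k(\tau)\,w_k .$$

Choose $k'$ so that $\kappa_{k'}$ differs from $\kappa_k$ only at $\tau$. The left side is unchanged, so $w_k=-w_{k'}$, and both vanish.

The left side is thus zero for every choice of the signs $\kappa_k(\tau-j)$. Changing one sign, and then taking all signs positive, gives
$$e_j^++e_j^-=0\ \text{ for each }j,\qquad\sum_je_j^+=0.$$
By (T2), for all $j$ but at most one the intended numbers are zero. For those $j$ we have $e_j^\pm\ge0$, hence $e_j^\pm=0$. The two equations then give $e_j^\pm=0$ for the remaining $j$ as well. By (T1) the intended sign is constant on the points of a given support and parity, so every sign is as intended. Q.E.D.

## V. Recursively Enumerable Sets

The next lemma uses von Staudt's encoding of algebra by incidences. For its matrix form and applications to undecidability, see Kühne and Yashfe [11]. The Weyl commutation relation is used in this setting by Kühne, Pendavingh and Yashfe [10]. We need a version over $\mathbb Z$ in which a dimension becomes the value of an unknown.

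**Lemma 7.** *For every recursively enumerable set $U$ of positive integers there are a pattern and dimension vectors $\mathbf r(N)$, affine in $N$, such that $\mathbf r(N)$ is solvable iff $N\in U$.*

*Proof.* By Appendix (6) there is an integer polynomial $p$ such that $N\in U$ iff $p(N,z)=0$ for some integer vector $z$. Consider the system
$$AB+vw=BA+1_N,\qquad t=wv,\qquad p(t,z)=0, \tag{M}$$
in integer matrices $A,B$ of size $N\times N$, $v$ of size $N\times1$, $w$ of size $1\times N$, and scalars $t,z_i$.

Taking traces gives $t=N$. Conversely, let $B$ be multiplication by $x$ on $\mathbb Z[x]/(x^N)$, and let $A$ differentiate the representatives of degree less than $N$. Then $1_N-AB+BA=\operatorname{diag}(0,\dots,0,N)$, which has the form $vw$. So (M) has a solution iff $N\in U$.

Move negative terms across, add 1 to both sides of the last equation, and name all intermediate results. Then (M) becomes a fixed finite system of equations of the forms
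$$Z=YX,\qquad Z=Y_1X_1+Y_2X_2.$$
Each letter is an unknown or an identity matrix, with 1 or $N$ rows and 1 or $N$ columns. We encode this system by a pattern.

*Blocks.* Begin with eight elements, four of size 1 and four of size $N$, forming a member $B_0$ of $\mathcal B$. In a solution their images give a decomposition $\mathbb Z^r=\bigoplus V_u$, where $r=4N+4$.

*Arrows.* An arrow from a block $u$ to a set $J$ of other blocks is a new element $\Gamma$ of size $r_u$. We put $B_0-u+\Gamma$ in $\mathcal B$, and bound the rank of $J+u+\Gamma$ by $r_u+\sum_{v\in J}r_v$. These conditions say exactly that $A_\Gamma$ is an isomorphism onto a graph
$$\Gamma_X=\{x-Xx\mid x\in V_u\},\qquad X:V_u\to\bigoplus_{v\in J}V_v .$$
If $J=\{v\}$ and the sizes agree, putting $B_0-v+\Gamma$ in $\mathcal B$ says that $X$ is invertible.

*Products.* Let $X:u\to v$, $Y:v\to w$ and $Z:u\to w$ be arrows between three distinct blocks. The sum $\Gamma_X+\Gamma_Y$ is the kernel of $(YX,Y,1):V_u\oplus V_v\oplus V_w\to V_w$. So $Z=YX$ iff $\{\Gamma_X,\Gamma_Y,\Gamma_Z\}$ has rank at most $r_u+r_v$.

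*Sums.* Given $X_i:u\to v_i$, $Y_i:v_i\to w$ and $Z:u\to w$, on four distinct blocks, add an arrow $X:u\to\{v_1,v_2\}$. Bounding the rank of $\{\Gamma_X,\Gamma_{X_1},v_2\}$ by $r_u+r_{v_2}$ says that the first component of $X$ is $X_1$. Impose the symmetric condition for $X_2$. By the same kernel computation, $Z=Y_1X_1+Y_2X_2$ iff $\{\Gamma_X,\Gamma_{Y_1},\Gamma_{Y_2},\Gamma_Z\}$ has rank at most $r_u+r_{v_1}+r_{v_2}$.

*Copies.* Number the blocks of each size 1 to 4. Within each size take invertible arrows $\iota_{ij}:i\to j$ for $i\ne j$, and impose $\iota_{il}=\iota_{jl}\iota_{ij}$ for distinct $i,j,l$. These relations imply $\iota_{ji}\iota_{ij}=1$, so in suitable bases all $\iota_{ij}$ are identity matrices.

For each unknown $X$ take arrows $X_{ij}$, $i\ne j$, from block $i$ of its source size to block $j$ of its target size. Impose $X_{il}=\iota_{jl}X_{ij}=X_{jl}\iota_{ij}$ for distinct $i,j,l$. Then all $X_{ij}$ have the same matrix.

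Finally, impose each equation of the system on these copies, starting at a block numbered 1, passing through blocks numbered 2 and 3, and ending at a block numbered 4. The pattern does not depend on $N$, and it is solvable iff (M) is. Q.E.D.

**Theorem D.** *There is an $n_0$ such that the following holds for every $n\ge n_0$. A set $S$ of positive integers is recursively enumerable iff there are integer vectors $c_0,c_1$ with*
$$S=\{N\ge1\mid c_0+Nc_1\in\mathcal C_n\}.$$

*Proof.* (If) Every census is that of a rational polynomial. By Appendix (7) we can decide whether such a polynomial is strong Morse, and compute its census if it is. So $\mathcal C_n$ is recursively enumerable, and hence so is $S$.

(Only if) Let $U_0,U_1,\dots$ be a standard enumeration of the recursively enumerable sets of positive integers. The set
$$U=\{2^e(2N+1)\mid N\in U_e\}$$
is recursively enumerable. Apply Lemma 7 to this one set, then Theorem B, and then Theorem C. All the maps involved are affine. We obtain an $n_0$ and, for each $n\ge n_0$, integer vectors $d_0,d_1$ such that a positive integer $M$ lies in $U$ iff $d_0+Md_1\in\mathcal C_n$. For $S=U_e$ take $c_0=d_0+2^ed_1$ and $c_1=2^{e+1}d_1$. Q.E.D.

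**Corollary 8.** *Fix $n\ge n_0$.*

*(a) Membership in $\mathcal C_n$ is undecidable. This remains so for tables known to lie on a segment between two censuses, and hence to satisfy every linear inequality valid on $\mathcal C_n$.*

*(b) There is no computable function $\phi$ such that every census with $t$ critical points in all is that of a real polynomial of degree at most $\phi(t)$.*

*Proof.* (a) Take a recursively enumerable, undecidable $S$ containing 1. It is infinite, so every term of its progression lies between two censuses.

(b) By Appendix (7) we can decide whether some real polynomial of degree at most $\phi(t)$ has a given census. Such a $\phi$ would therefore contradict (a). Q.E.D.

**Remark.** It matters that, as in [6], we count critical points with multipliers of both signs. If only the Kuhn–Tucker points of $(Q)$ are counted, by index, the possible counting polynomials are exactly $1+(1+T)q(T)$, where $q$ has nonnegative integer coefficients and degree at most $n-2$. Necessity follows from Appendix (2). For sufficiency, add interior pairs to $\|x\|^2$ as in Lemma 1. We do not know the least $n$ for which $\mathcal C_n$ is undecidable.

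## VI. Appendix

**(1) Stability and normal form** ([9]). A strong Morse function on $\Delta_I$ has finitely many critical points. Such functions are open and dense in the $C^2$ topology, and their signed census is locally constant. Near a critical point of a smooth one there are coordinates $(y,z)$, $y\ge0$, preserving the faces, in which $f=\text{const}+\sum\pm y_j+\sum\pm z_l^2$. The sign of $y_j$ is that of $\lambda_j$.

**(2) Morse theory with corners** ([3], [9]). Let $f$ be strong Morse on a face $F$, and put $F^a=F\cap\{f\le a\}$. If $f^{-1}[a,b]$ contains no point stationary on $F$, then $F^a$ is a deformation retract of $F^b$. If it contains exactly one, of index $i$ and with value in $(a,b)$, then $F^b$ is homotopy equivalent to $F^a$ with an $i$-cell attached. The cell is the descending disc in the open face containing the point. In particular it is the same for all faces on which the point is stationary.

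**(3) Lowering a critical value** ([13], Lemma 2.1). Let $\xi$ be a descending pseudo-gradient of a Morse function $f$. Suppose the descending manifold of a critical point $x$ of index $i$ contains a closed $i$-disc whose boundary lies at a level $a<f(x)$. Then $f(x)$ can be lowered to any value in $(a,f(x))$ by a change supported near the disc, keeping $\xi$ as a pseudo-gradient.

**(4) Smale's theorem** ([18]; see also [17]). Let $V$ be a compact cobordism of dimension at least six from $V_0$ to $V_1$, with all three simply connected. Then $V$ has a Morse function with exactly $b_i+t_i+t_{i-1}$ critical points of index $i$. Here $b_i$ is the rank of $H_i(V,V_0)$, and $t_i$ is the least number of generators of its torsion subgroup. These numbers are the least possible ranks of a free complex with that homology.

The ends may have boundary, provided $V$ is a product along its side, since the handle moves take place in the interior. The function can be taken to agree with given product coordinates near the side and the ends.

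**(5) Neighborhoods of polyhedra** ([2], [4]). A compact polyhedron $X\subset\Omega$ has arbitrarily small neighborhoods $W$ that are regions, and for which $X_\sigma\to W_\sigma$ and $\partial W_\sigma\to W_\sigma-X_\sigma$ are homotopy equivalences for all $\sigma$.

To obtain them, take the product of the squared distances to the simplices of $X$. This function is $C^1$ and semialgebraic. Its small sublevel sets have the stated properties, by semialgebraic triviality and the finiteness of its critical values on each face. A close smooth approximation changes them by a small isotopy preserving the faces.

**(6) Davis–Putnam–Robinson–Matiyasevich theorem** ([14]). Every recursively enumerable set of positive integers has the form $\{N\ge1\mid p(N,z)=0\text{ for some }z\in\mathbb Z^k\}$, with $p$ an integer polynomial.

**(7) Tarski's theorem** (see [2]). The first order theory of the ordered field $\mathbb R$ is decidable.
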